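# Learning the TV Parameter from Subsampled Images: An Optimal Hardness Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel learning of the single weight in two-dimensional isotropic total variation (TV) inpainting. There is one training image with values in $[0,1]$, the data are exact, and at most a fraction $\mu\le 1/2$ of the pixels is missing. It is NP-hard to find a weight with mean squared error below $\mu-\delta$, for fixed $\delta>0$, even when some weight recovers every pixel with exponentially small error. The threshold is optimal, since filling the missing pixels with zeros has error at most $\mu$. The hard instances are finely tuned and use a very small convex penalty $\lambda$. Some such restriction is necessary, because grid search succeeds when $1/\lambda$ is polynomial in the number of pixels.

## 1 Introduction

Let $u^\star\in[0,1]^n$ be a ground truth image, $B$ a subsampling matrix and $y=Bu^\star$ the observed pixels. The best TV regularisation parameter for this pair solves the bilevel problem

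$$\inf_{\alpha>0}F(\alpha),\qquad F(\alpha)=\frac1n\|\hat u(\alpha)-u^\star\|^2,\tag{1}$$

$$\hat u(\alpha)=\arg\min_u\ \frac12\|Bu-y\|^2+\frac\lambda2\|u\|^2+\alpha R(u).\tag{2}$$

Here $R$ is the total variation, and the small penalty $\lambda>0$ makes the reconstruction unique.

Pawley (2021) uses a smoothed, one-dimensional version of this problem to test a gradient method with inexact lower level solves. The single parameter case is regarded there as forgiving, because only the sign of the gradient has to be correct. Later work refined the gradient error bounds (Ehrhardt and Roberts 2023) and developed convergent adaptive methods (Salehi et al. 2023). Those guarantees concern stationary points. The question behind them is whether a parameter that gives a *good reconstruction* can be found efficiently.

For denoising, searching a finite set of parameters approximates the global optimum (Liu and Schönlieb 2019). Ndiaye et al. (2019) give such guarantees for strongly convex statistical models. On the negative side, regularisation paths can be exponentially long (Gärtner, Jaggi, and Maria 2012; Mairal and Yu 2012), and Sharma (2026) uses such paths to study the hardness of scalar Lasso tuning. Sugishita and Carvalho (2025) prove that bilevel linear programming with one upper level variable is NP-complete. These constructions may choose a design or constraint matrix. In (2) the regulariser is fixed and $B$ only deletes pixels. Hardness of exact optimisation would also leave open whether a visually good parameter is easy to find.

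We show that, for isotropic TV in two dimensions with sufficiently small $\lambda$, it is NP-hard to improve on the guarantee given by zero filling, even when an almost perfect parameter exists. Inexactness is not the cause, since (2) can be solved to any number of bits in polynomial time. We know of no earlier constant hardness gap for (1).

Iterated folding of a scalar, which the proof uses, also appears in Telgarsky (2016) and Sugishita and Carvalho (2025). The encoding of satisfiability by residues is due to Stockmeyer and Meyer (1973), and calibrations are a standard tool for least gradient problems. Here the folding is carried out by TV itself, and its minute output is amplified until it sets the colour of almost every missing pixel.

Section 2 states the results. Section 3 shows how TV computes, and Section 4 constructs the hard image. Section 5 estimates its reconstruction for every $\alpha>0$. Section 6 completes the proofs and Section 7 concludes.

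## 2 Stating the hardness gap

Images live on a rectangular grid. We use the standard isotropic discretisation

$$R(u)=\sum_{i,j}|\nabla u(i,j)|,\qquad \nabla u(i,j)=\big(u(i+1,j)-u(i,j),\ u(i,j+1)-u(i,j)\big),$$

where $|\cdot|$ is the Euclidean norm and differences leaving the grid are zero. An *instance* consists of a grid, a rational $u^\star\in[0,1]^n$, a rational $\lambda>0$, and a matrix $B$ omitting at most $\mu n$ pixels. The data are $y=Bu^\star$.

**Theorem 2.1.** *Fix a rational $\mu\in(0,1/2]$ and $\delta\in(0,\mu)$.*

*(a) It is NP-hard to distinguish between the following two kinds of instance:*

- *(Y) some $\alpha>0$ satisfies $\|\hat u(\alpha)-u^\star\|_\infty\le2^{-n^{1/3}}$;*
- *(N) every $\alpha>0$ satisfies $F(\alpha)\ge\mu-\delta$.*

*Unless P = NP, no polynomial time algorithm finds $\alpha$ with $F(\alpha)<\mu-\delta$ on all instances of kind (Y).*

*(b) Fix $\vartheta>0$, and assume the exponential time hypothesis, so that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$. Relax the bound in (Y) to $1/n$. Then neither task is possible in polynomial time, even if the pixel values have at most $k=\lceil(\log_2n)^{2+\vartheta}\rceil$ bits and $\lambda=2^{-k}$.*

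The following elementary facts show that little more can be asked.

**Proposition 2.2.** *Put $\kappa=\lambda$, or $\kappa=1+\lambda$ if $B=I$. Then $F(\alpha)\le\mu+\lambda^2+6\alpha/\kappa$. A parameter within $\delta$ of optimal in (1) can be found from $O(1+n/(\kappa\delta))$ lower level solves, each to accuracy of order $\delta\sqrt n$.*

*Proof.* Clipping to $[0,1]$ increases no term of (2), so $\hat u\in[0,1]^n$. Since $R$ is $\sqrt{8n}$-Lipschitz, strong convexity gives $\|\hat u(\alpha)-\hat u(\alpha')\|\le\sqrt{8n}\,|\alpha-\alpha'|/\kappa$. Thus $F$ is $(6/\kappa)$-Lipschitz. The first claim follows from $\hat u(0)=B^\top y/(1+\lambda)$.

At the best constant image, the gradient of the quadratic terms has zero sum and entries in $[-2,2]$. Routing it along a spanning tree writes it as $\nabla^\top q$ with $|q|\le2n$ pointwise. So this image solves (2) for all $\alpha\ge2n$, and a uniform grid on $(0,2n]$ suffices. $\square$

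On instances of kind (Y), error $\mu+\delta$ is therefore attainable in polynomial time: take $\alpha$ tiny if $\lambda^2\le\delta/2$, and use the grid otherwise. Also, no constant gap can occur for denoising or for $\lambda\ge n^{-O(1)}$.

**Definition 2.3** (Incongruence system). A *system* is a list of $M\ge1$ integer pairs $(r_i,m_i)$ with $m_i\ge2$ and $0\le r_i<m_i$. A *solution* is an integer $s$ with $s\not\equiv r_i\pmod{m_i}$ for every $i$.

From now on $C$, $c$ and all implied constants depend at most on $\mu$, and $L$ is a sufficiently large integer. Theorem 2.1 follows from the next result.

**Theorem 2.4.** *Take a system with all $m_i\le2^{L/4}$, and an integer $a$ with*

$$(M+1)(8L+18)\le a\le2^{L/100}.$$

*In time polynomial in $a$ one can construct an image $u^\star\in[0,1]^n$ with $n=\Theta(a^2)$ and $O(L^2)$-bit entries, a matrix $B$ omitting at most $\mu n$ pixels, and an affine function $s(\alpha)$ whose values on $\alpha>0$ cover $[0,2^L]$. For every $0<\lambda\le\lambda_0:=2^{-450(4L+7)^2}$ they satisfy the following.*

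1. *If $s(\alpha)\in[0,2^{L/4}]$ is a solution, then $\|\hat u(\alpha)-u^\star\|_\infty\le4\cdot2^{-L/10}$.*
2. *If $\alpha>0$ and $F(\alpha)<\mu-Ca^{-1/2}$, then any integer nearest to $s(\alpha)$ is a solution.*

## 3 Computing with total variation

Each term of $R$ belongs to a *cell*, which consists of a centre pixel and its east and north neighbours. For their values $v=(v^c,v^e,v^n)$ write $dv=(v^e-v^c,v^n-v^c)$. A subgradient $q\in\partial|\cdot|(dv)$ contributes the *forces*

$$d^\top q=(-q_1-q_2,\ q_1,\ q_2)$$

to the optimality conditions of these three pixels. Put $\mathbf e=(1,0,0)$ and $\mathbf 1=(1,1,1)$.

A flat cell whose subgradient has unit length responds to small perturbations like a projection onto a cone.

**Lemma 3.1.** *Let $|p|=1$, let $\Pi$ be the projection onto $\mathcal K=\{v:dv\in\mathbb R_+p\}$, and let $D\perp\mathcal K$ with $\|D\|\le C$. Suppose that $\alpha\in[1/2,2]$, $q\in\partial|\cdot|(dv)$ and*

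$$v+\alpha d^\top(q-p)=(1-\alpha)D+h.\tag{3}$$

*With $\rho=|\alpha-1|+\|h\|$, we have $\|v\|\le C\rho$ and $\|v-\Pi h\|\le C\rho^2$.*

*Proof.* Since $\langle q-p,dv\rangle\ge0$, pairing (3) with $v$ gives the first bound. As $d^\top$ is injective, $|q-p|\le C\rho$ also.

Write $dv=tq$ with $t=|dv|$. Choose $v'$ with $dv'=tp$ and $\|v'-v\|\le C\rho^2$. Put $\chi=q-p$ if $t=0$, and $\chi=q-p-\langle q-p,p\rangle p$ if $t>0$. In the second case $|q|=1$, so the removed component has length $|q-p|^2/2$.

In both cases $\langle\chi,p\rangle\le0$ and $t\langle\chi,p\rangle=0$. Hence $N=\alpha d^\top\chi+(\alpha-1)D$ is normal to $\mathcal K$ at $v'$, and $v'=\Pi(v'+N)$. Finally $v'+N=h+O(\rho^2)$, and $\Pi$ is nonexpansive. $\square$

A *switch* of type I has $\sigma=(1-\sqrt3)/2$, and one of type II has $\sigma=1/2$. For either type set

$$p=-\frac{(1,\sigma)}{\sqrt{1+\sigma^2}},\qquad t=1-\sigma-\sqrt{1+\sigma^2},\qquad D=d^\top p+(t,\ 1-t,\ -1).\tag{4}$$

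Thus $t\approx0.301$ for type I and $t\approx-0.618$ for type II. Substitution shows that $D$ is orthogonal to $\mathbf 1$ and to $(0,p_1,p_2)$, and hence to $\mathcal K$.

Moreover $\mathcal K=\mathbb R\mathbf 1+\mathbb R_+(1+\sigma,\sigma-2,1-2\sigma)$, and the two generators are orthogonal. Therefore

$$\varphi(x):=[\Pi(x\mathbf e)]^e=\frac x3+\frac{\sigma^2-\sigma-2}{6(\sigma^2-\sigma+1)}\max(x,0).$$

Both types give $x/3$ for $x\le0$. For $x\ge0$, type I gives $x/6$ and type II gives $-x/6$. The non-monotone response of type II is what allows folding.

**Lemma 3.2.** *Put $\ell=4L+7$ and $G=108^{-(L+2)}6^{-1}3^{-L}\ge6^{-\ell}$. For each pair $(r,m)$ of the system there are switch maps $\varphi_1,\dots,\varphi_\ell$ and offsets $|\beta_k|\le2^{2L+1}$ such that the recursion*

$$x_0=s,\qquad x_k=\varphi_k(x_{k-1}+\beta_k)\tag{5}$$

*gives $x_\ell=G\psi(s)$ for $|s|\le2^L$. Here, with $\Delta=\operatorname{dist}(s,r+m\mathbb Z)$,*

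$$\psi(s)=\min(\Delta-1,0)+2^{-L}\max(\Delta-1,0).$$

*Proof.* For $|x|\le2^{2L}$, a type II switch with offset $2^{2L}$ acts as the *inverter* $x\mapsto-x/6$, up to a constant that the next offset removes. A type I switch, an inverter and a type II switch, in this order, give $x\mapsto-|x|/108$.

Start from $|s-r+m/2|$ and apply $x\mapsto|x-m2^j|$ for $j=L-1,L-2,\dots,-1$. By symmetry at each step, the result is the distance from $s$ to $\{r+mj:-2^L\le j<2^L\}$. This equals $\Delta$ for $|s|\le2^L$.

So $3(L+2)$ switches with suitably scaled offsets produce $-108^{-(L+2)}\Delta$. Apply one more inverter, subtract $108^{-(L+2)}/6$, and finish with $L$ switches of type I. Every inverter input is at most $2^{2L}$ in modulus. $\square$

## 4 Constructing the image

We use the scales

$$\eta=2^{-L/10},\qquad\varepsilon=2^{-5\ell},\qquad w=\varepsilon^{3\ell},\qquad J=\varepsilon^{-10\ell},\qquad H=J^3,$$

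$$\zeta=w\varepsilon^\ell G,\qquad\xi=(\eta^5\zeta^2H)^{1/3},\qquad\tau=\frac{2^{-L}\zeta}{\sqrt2\,w},\qquad\alpha_+=100a\xi.$$

They satisfy $\lambda_0=H^{-3}$ and

$$a\le\eta^{-1/10},\qquad\varepsilon^{4\ell+1}\le\zeta\le\varepsilon^{4\ell},\qquad\varepsilon^{3\ell}J\le\xi\le\varepsilon^{2\ell}J,\qquad\varepsilon^{\ell+1}\le\tau\le\varepsilon^\ell.\tag{6}$$

It is convenient to work with the energy

$$\frac12\|Bu-y\|^2+\frac\lambda2\|u-H\|^2+\alpha R(u)\tag{7}$$

and with data in $[-J^2,H]$. The change of units

$$u\mapsto\frac{H-u}{H+J^2},\qquad\alpha\mapsto\frac\alpha{H+J^2}\tag{8}$$

turns (7) into a multiple of (2), with the same $\lambda$ and with data in $[0,1]$. Until Section 6 we use the units of (7), and we define $s$ by $\alpha=1-\sqrt2\,ws$.

Let $b$ be the least even integer with $b\ge a(1-\mu)/\mu+4$, so that $b\ge a+4$. The grid has columns $1-b,\dots,a$ and rows $-2,\dots,a$. It has three parts.

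- The *screen* $\{1,\dots,a\}^2$ is missing.
- The *wall* consists of the columns $i\le0$. Its data equal $H-\xi$, except that $y(0,1)=H$.
- The *strip* consists of the three rows below the screen. It is observed, except at $M+1$ pixels called *sensors*.

The wall pulls the screen up and the strip pulls it down. These pulls cancel to first order. The defect at $(0,1)$ slightly weakens the wall, and a violated incongruence will weaken the strip by much more.

The strip contains one *block* for each pair $(r_i,m_i)$ and one *guard*, placed side by side. Unused strip pixels have data $0$. In local column numbers, with $k=1,\dots,\ell$, a block is as follows. Numbers in the table are data values.

| column | $0$ | $2k-1$ | $2k$ | $2\ell+1$ | $2\ell+2$ | $2\ell+3$ |
|---|---|---|---|---|---|---|
| row $0$ | $0$ | $n_k$ | $-1/\varepsilon$ | sensor | $0$ | $0$ |
| row $-1$ | $-J$ | $c_k$ | $e_k$ | $P$ | $P'$ | $J$ |
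| row $-2$ | $0$ | $Y_{2k-1}$ | $Y_{2k}$ | $Y_{2\ell+1}$ | $Y_{2\ell+2}$ | $Y_{2\ell+3}$ |

The pixels $(c_k,e_k,n_k)$ form the $k$th switch of Lemma 3.2, with parameters $p_k,t_k,D_k$ from (4). Their data are $D_k+w\varepsilon^{k-1}\beta_k\mathbf e$, with $\mathbf e/\sqrt2$ added when $k=1$. The data at $P$ and $P'$ are $0$.

Row $-2$ supplies the constant forces

$$T_{2k-1}=t_k,\qquad T_{2k}=-t_k,\qquad T_{2\ell+1}=T_{2\ell+2}=1.$$

To obtain them, put $Y_1=-\operatorname{sign}(T_1)10^{2\ell+2}J$ and

$$Y_{i+1}=Y_i\Big(1\pm\sqrt{T_i^{-2}-1}\Big),$$

taking the minus sign exactly when $T_{i+1}$ exists and $T_iT_{i+1}<0$.

The guard is a block with no switches, so it has four columns. Its forces are $T_1=1-1/\sqrt2-\tau$ and $T_2=1$, and its datum at $P$ is $-\tau$. From here on, "block" includes the guard.

Every $T_i$ either equals $1$ or has modulus in $[1/4,2/3]$, and no sign change follows a $1$. The ratios $|Y_{i+1}/Y_i|$ therefore lie in $[1/10,5]$, and

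$$J\le|Y_i|\le J^2,\qquad\frac{-Y_i}{|(Y_{i+1}-Y_i,\,-Y_i)|}=T_i.\tag{9}$$

Finally, after applying (8), round the data to multiples of $J^{-5}$. Let $u^\star$ equal these data on the observed pixels and $1$ on the missing ones. Rounding moves $\xi$ and the strip data in (7) by at most $1/J$, which the estimates below absorb. All numbers have $O(L^2)$ bits and are computable in polynomial time.

## 5 Estimating the reconstruction

Let $\hat u$ minimise (7), and let $q$ be a field of subgradients satisfying its optimality conditions. Clipping shows that $-J^2\le\hat u\le H$. The total force on any pixel is less than $4$ in modulus, so

$$|\hat u-y|\le4\alpha+1\quad\text{on observed pixels.}\tag{10}$$

The *output* of a block is $z=\hat u(P')-\hat u(P)$.

### 5.1 The excess

Four kinds of cell contain missing pixels. Naming each cell by its centre, we assign a vector $\omega$ to each.

- *Sensor cells* $P$ and *floor cells* $(i,0)$, $1\le i\le a$, have $\omega=(0,1)$.
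- *Wall cells* $(0,j)$, $1\le j\le a$, have $\omega=(-1,0)$.
- *Screen cells* $(i,j)$ have $\omega=(0,1)$ if $j<i$, $\omega=(-1,0)$ if $i<j$, and $\omega=0$ if $i=j$.

The *excess* of such a cell with gradient $g$ is $e(g)=|g|-\langle\omega,g\rangle\ge0$. Let $S(u)$ be the total excess.

Consider the path that climbs column $k$ to $(k,k)$ and then runs west to $(0,k)$. It starts at $(k,0)$, or at $(k,-1)$ if $(k,0)$ is a sensor. The terms $\langle\omega,\nabla u\rangle$ telescope along these paths, whose endpoints are observed. Consequently, with its observed values held fixed, $\hat u$ minimises

$$\mathcal E(u)=S(u)+\frac\lambda{2\alpha}\sum_{\text{missing}}(H-u)^2.\tag{11}$$

All competitors below keep those observed values.

For $|\omega|=1$, let $g_\parallel$ and $g_\perp$ be the components of $g$ along and across $\omega$. From $e(g)(|g|+g_\parallel)=g_\perp^2$ we obtain, for $g\ne0$,

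$$e(g)\ge\frac{g_\perp^2}{2|g|},\qquad\frac{\partial e}{\partial g_\parallel}\le-\frac{g_\perp^2}{2|g|^2},\qquad e(g)\le\frac{g_\perp^2}{2g_\parallel}\ \text{ if }g_\parallel>0.\tag{12}$$

**Lemma 5.1.** *If $S(\hat u)\le CaJ$, then $\hat u$ varies by at most $\eta H$ over the screen, and every sensor has $|\hat u|\le\eta H$.*

*Proof.* All gradients are $O(H)$. By (12), every $|g_\perp|$ is at most $\rho:=C\sqrt a\,J^2$. The definition of the excess gives $g_\parallel\ge-\rho$, and $|g|\le\rho$ on diagonal cells.

Moving along a row or a column to the diagonal shows that $\hat u(i,j)=\hat u(k,k)+O(a\rho)$, where $k=\min(i,j)$. The cells $(k,k)$ and $(k+1,k)$ give $\hat u(k+1,k+1)\ge\hat u(k,k)-2\rho$. The cells $(k,k)$ and $(k,k+1)$ give $\hat u(k+1,k+1)\le\hat u(k,k)+2\rho$. The variation over the screen is thus $O(a\rho)\le\eta H$.

For the sensors we use the standing assumption $\alpha\le\alpha_+$, which is in force in this lemma and throughout Sections 5.1–5.3. A sensor differs from its observed east neighbour by at most $\rho$, and that neighbour is $O(J)$ by (10). $\square$

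**Lemma 5.2.** *For $0<\alpha\le\alpha_+$, put $A=1+\alpha+\alpha^{-1/2}$. Then $\mathcal E(\hat u)\le CaA^2/J$. On every floor cell and sensor cell, $|q-(0,1)|\le CaA/J$.*

*Proof.* Let $u'$ equal $H/2$ on the screen and $J$ at the sensors. By (10) and (12), each sensor cell has excess $O((1+\alpha)^2/J)$. Each floor or wall cell has excess $O(J^2/H)=O(1/J)$. The quadratic term of (11) is at most $1/(\alpha J)$. Hence $\mathcal E(\hat u)\le\mathcal E(u')\le CaA^2/J$.

The optimality conditions at the missing pixels give the identity

$$\mathcal E(u')-\mathcal E(\hat u)=\sum\big(|\nabla u'|-\langle q,\nabla u'\rangle\big)+\frac\lambda{2\alpha}\|u'-\hat u\|^2,$$

where the sum is over the four kinds of cell. Every summand is nonnegative. Since $|q|\le1$, a summand with $g=\nabla u'\ne0$ is at least $\frac12|g|\,\big|q-g/|g|\big|^2$. On floor and sensor cells $|g|\ge J/2$ and $g/|g|=(0,1)+O((1+\alpha)/J)$. The claim follows because $\mathcal E(\hat u)\ge0$. $\square$

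Thus the screen exerts almost the same forces on the strip whatever its own level is.

### 5.2 The outputs of the blocks

**Lemma 5.3.** *If $|s|\le2^L$, the block of each pair has output $z=-\zeta(\psi(s)+O(2^{-L}))$. For every $0<\alpha\le\alpha_+$, the guard has output*

$$z=\tau(1-\alpha)+O\big(a(1+\alpha)^2/J\big),\qquad\text{where }\tau(1-\alpha)=2^{-L}\zeta s.$$

*Proof.* By (9), (10) and Lemma 5.2, the following forces hold up to errors $O(aA/J)$.

- Row $-2$ contributes $T_i$ to the pixel $(i,-1)$.
- The cell centred at the datum $-J$ contributes $1/\sqrt2$ to its east pixel.
- The floor cells contribute $-1$ in total to each $n_k$.
- The sensor cell contributes $-1$ to $P$ and $0$ to $P'$.
- The cell centred at $P'$ contributes $-1$ to $P'$.

The term $\lambda(\hat u-H)$ is $O(1/J)$, and $\alpha A=O((1+\alpha)^2)$. The forces on $P'$ cancel, so $\hat u(P')=O(a(1+\alpha)^2/J)$. In the guard the forces on $P$ sum to $-\tau$, which gives its output.

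Now let $|s|\le2^L$, so that $|\alpha-1|\le\varepsilon$, and consider the block of a pair. Apart from the switches themselves, the only cells still to be counted are those centred at the $e_k$. Such a cell has gradient $(g_1,-1/\varepsilon+O(1))$ with $g_1=O(1)$. Hence

$$q_1=\varepsilon g_1(1+O(\varepsilon)),\qquad q_2=-1+O(\varepsilon|g_1|).\tag{13}$$

The constant external forces on switch $k$ are therefore $(t_k,1-t_k,-1)$, as in (4), with $\mathbf e/\sqrt2$ added for $k=1$.

Let $v_k\in\mathbb R^3$ be the values of $\hat u$ on switch $k$, and let $v_{\ell+1}=\hat u(P)$. Put

$$V_k=\frac{v_k}{w\varepsilon^{k-1}},\qquad V_0^e=s,\qquad V=\max_{1\le k\le\ell+1}\|V_k\|,\qquad\Lambda=\ell\,2^{2L+2}.$$

By (13), the optimality conditions of switch $k$ take the form (3) with

$$h_k=w\varepsilon^{k-1}\big[(\beta_k+V_{k-1}^e)\mathbf e+O(\varepsilon V)\big]+O(a/J).$$

The condition at $P$ gives $V_{\ell+1}=V_\ell^e+O(\varepsilon V+\varepsilon)$.

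In unscaled form, (13) also gives $\|h_k\|,|v_{\ell+1}|\le Cw\Lambda+C\varepsilon\max_j\|v_j\|$. The first bound of Lemma 3.1 then yields $\max_j\|v_j\|\le Cw\Lambda$, and so $\|h_k\|\le Cw\Lambda$. Both $(w\Lambda)^2$ and $a/J$ are smaller than $w\varepsilon^{\ell+1}$. The second bound of Lemma 3.1 therefore gives

$$V_k=\Pi_k\big((\beta_k+V_{k-1}^e)\mathbf e\big)+O(\varepsilon V+\varepsilon).$$

Projections are nonexpansive, so these errors only add up along the block. It follows that $V\le\Lambda+C\ell\varepsilon(V+1)$, whence $V\le2\Lambda$. Comparison with (5) now gives $V_{\ell+1}=G\psi(s)+O(\ell\varepsilon\Lambda)$. Since $\ell\varepsilon\Lambda\le2^{-L}G$ and $a/J\le2^{-L}\zeta$, the claim follows. $\square$

### 5.3 Amplifying the outputs

**Lemma 5.4.** *Suppose $\alpha\in[1/2,2]$ and every output satisfies $|z|\le\eta^5\zeta$. Then $\hat u\le3\eta H$ at every missing pixel.*

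*Proof.* By Lemma 5.2, Lemma 5.1 applies, and this deals with the sensors. Suppose that some screen pixel exceeds $3\eta H$. Then all of them exceed $2\eta H$. Lower the screen to the constant $\eta H$, and put every sensor at $\eta^2\xi$, which is much larger than $1/\varepsilon$.

The screen cells lose all their excess. No wall cell gains excess. The wall cell $(0,1)$ has $|g_\perp|=\xi+O(1)$, so by (12) it loses at least $c\eta\xi^2/H$. After the change, the floor and sensor cells have total excess at most

$$Ca\Big(\frac{\eta^{10}\zeta^2}{\eta^2\xi}+\frac{\eta^4\xi^2}{\eta H}\Big)=O\Big(\frac{a\eta^3\xi^2}H\Big).$$

The quadratic term of (11) is $O(a^2/H)$. By (6), $\mathcal E$ has strictly decreased, a contradiction. $\square$

Call the screen *high* if $\sum_{\text{screen}}(H-\hat u)^2\le5aH^2$.

**Lemma 5.5.** *If $0<\alpha\le\alpha_+$ and the screen is not high, then every output satisfies $|z|<\zeta/4$.*

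*Proof.* By (10), $\hat u=O(a\xi)$ at $P$, at $P'$ and at the observed strip pixels of row $0$. Likewise $H-\hat u=O(a\xi)$ on the wall.

Let $\Psi(X)$ be the least total excess of the floor and sensor cells when the screen equals the constant $X$ and the sensors range over $[-H,H]$. Put $X_1=(1-2\eta)H$ and $X_2=(1-\eta)H$.

Let $u'$ have screen $X_2$ and the optimal sensors for $X_2$. Then $\sum_{\text{missing}}(H-u')^2\le(a^2\eta^2+4a)H^2\le5aH^2$, so $u'$ has a smaller quadratic term than $\hat u$. By (11) and (12),

$$S(\hat u)\le S(u')\le\Psi(X_2)+\frac{Ca^3\xi^2}{\eta H}.\tag{14}$$

Placing the sensors at $J$ shows that the right-hand side is at most $CaJ$, so Lemma 5.1 applies. As the screen is not high, some screen pixel lies below $(1-3\eta)H$. Hence all of them lie below $X_1$. Raising a screen pixel cannot increase the excess of a floor cell, so $S(\hat u)\ge\Psi(X_1)$.

Take the optimal sensors for $X_1$, and let $\nu$ be the largest $|g_\perp|$ among the floor cells in this configuration. Raising the screen to $X_2$ with these sensors fixed, and using (12) and (14), we get

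$$\frac{c\eta\nu^2}H\le\Psi(X_1)-\Psi(X_2)\le\frac{Ca^3\xi^2}{\eta H}.$$

Thus $\nu$ and all these sensor values are $O(\rho)$, where $\rho=a^{3/2}\xi/\eta$. In particular the sensors lie in the interior of $[-H,H]$.

Consider a block with $z\ne0$, and differentiate the objective defining $\Psi(X_1)$ with respect to its sensor. The sensor cell has $|g_\perp|=|z|$ and $|g|=O(\rho)$, so it contributes at most $-cz^2/\rho^2$. The two adjacent floor cells contribute $O(\rho/H)$. The derivative vanishes, so

$$z^2\le C\rho^3/H\le Ca^{9/2}\eta^2\zeta^2<\zeta^2/16.\qquad\square$$

### 5.4 Large parameters

For large $\alpha$ the blocks no longer function. We show that the screen then merges with the wall.

**Lemma 5.6.** *If $\alpha\ge\alpha_+$, the screen is high.*

*Proof. Step 1: a candidate.* Minimise (7) over images with a common value $h$ on the screen and the wall, with one modification. In each cell joining this region to a strip pixel of value $v$, replace $h-v$ by $\max(h-v,0)$. The modified problem is strongly convex, and clipping shows that its minimiser $u$ lies in $[-J^2,H]$.

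Optimality under the addition of constants gives $\sum_{\text{observed}}(u-y)=\lambda\sum(H-u)\ge0$. The strip contributes at most $6aH$ to the left-hand side, and the wall has at least $a^2$ pixels. Therefore $h\ge(1-7/a)H$. It remains to show that $u=\hat u$.

No strip value exceeds $h$. Otherwise, slightly lower all strip pixels that attain the maximum. No cell term increases, and the penalty increases at rate $O(a\lambda H)$. If one of these pixels is observed, its data term falls at rate at least $H/4$. If they are all sensors, the term of a cell centred at one of them falls at rate $\alpha$. Both cases contradict minimality.

It follows that the subgradients of the modified terms are also subgradients of the original terms. Regard $q_1$ as an eastward flow and $q_2$ as a northward flow, so that $\nabla^\top q$ is the net inflow. The strip satisfies its optimality conditions. By the modification, it sends a flow in $[0,1]$ across each of its $a$ edges to the screen and its three edges to the wall. We must extend $q$ over the constant region with $|q|\le1$.

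*Step 2: the screen.* Each screen pixel must absorb $\lambda(H-h)/\alpha\ge0$. The wall pixels must absorb a common amount, plus an extra $\xi/\alpha$ at $(0,1)$. Optimality in $h$ says that total supply equals total demand.

Send the flow entering column $k$ up to $(k,k)$ and then west along row $k$, subtracting the demand of each pixel on the way. These paths partition the screen, and each cell carries flow in only one direction.

After subtracting the extra demand at $(0,1)$, the $a'=a+3$ rows of the wall receive flows $f_j\le1$. Their negative parts sum to at most $(2a^2\lambda H+\xi)/\alpha\le\rho:=1/(50a)$. All the flows along the paths lie in $[-\rho,1]$.

*Step 3: the wall.* Let $\bar f$ be the mean of the $f_j$, and put $\theta_k=\min\{1,2(1-k/b)\}$. In the cell $(-k,j)$, $0\le k<b$, use the westward and northward flows

$$W_{k,j}=\theta_k(f_j-\bar f)+(1-k/b)\bar f,\qquad N_{k,j}=(\theta_k-\theta_{k+1})\sum_{i\le j}(f_i-\bar f).$$

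For $k=0$ we keep the horizontal flows already fixed, of which $W_{0,j}=f_j$ is the net value. Nothing leaves the grid, and every wall pixel absorbs $\bar f/b$, as required.

For $k<b/2$ we have $N=0$ and $W=f_j-k\bar f/b$. For $k\ge b/2$ we have $W=\theta_k(f_j-\bar f/2)$ and $\theta_k-\theta_{k+1}=2/b$.

If $\bar f<\rho$, then every $|f_j|\le(a'+1)\rho\le1/10$. This gives $|W|\le1/5$ and $|N|\le2/5$.

Suppose instead that $\bar f\ge\rho$. The cells with $k<b/2$ satisfy $|W|\le1$. Any set $I$ of rows satisfies

$$\sum_{j\in I}(f_j-\bar f)\le\min\{|I|,\ a'\bar f+\rho\}-|I|\bar f\le(a'\bar f+\rho)(1-\bar f)\le b\bar f(1-\bar f).$$

Applying this to $I$ and its complement gives $|N|\le2\bar f(1-\bar f)$, so $N^2\le\bar f(1-\bar f)\le1/4$. For $k\ge b/2$ and $W\ge0$,

$$W^2+N^2\le(1-\bar f/2)^2+\bar f(1-\bar f)\le1.$$

For $W<0$ we have $W^2+N^2\le(\rho+1/2)^2+1/4\le1$.

Thus $|q|\le1$ everywhere, and $u$ satisfies all the optimality conditions of (7). $\square$

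## 6 Proving the hardness gap

*Proof of Theorem 2.4.* There are $n=(a+b)(a+3)$ pixels. Of these, $a^2+M+1\le\mu n$ are missing, and $a^2/n=\mu-O(1/a)$.

Let $s\in[0,2^{L/4}]$ be a solution. For each pair, $1\le\Delta\le2^{L/4}$, so $0\le\psi(s)\le2^{-3L/4}$. By Lemma 5.3, every output, including that of the guard, is $O(2^{-3L/4}\zeta)$. This is below $\eta^5\zeta$. Lemma 5.4, (10) and (8) give the first claim.

If the screen is high, then after (8) the restriction of $\hat u$ to it has norm at most $\sqrt{5a}$. As $u^\star=1$ there,

$$F(\alpha)\ge(a-\sqrt{5a})^2/n\ge\mu-Ca^{-1/2}.$$

Suppose the screen is not high. Then $\alpha<\alpha_+$ by Lemma 5.6, and every output has modulus below $\zeta/4$ by Lemma 5.5. If $\alpha\ge2$, then Lemma 5.3 and (6) would give the guard

$$|z|\ge\alpha(\tau/2-Ca\alpha_+/J)\ge\tau/2>\zeta.$$

So $\alpha<2$, and the guard's output $2^{-L}\zeta s+O(a/J)$ forces $|s|\le2^L$. If an integer nearest to $s$ violated some incongruence, the corresponding block would have $\psi(s)\le-1/2$. Its output would then exceed $\zeta/4$, by Lemma 5.3. This proves the second claim. $\square$

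*Proof of Theorem 2.1.* Take a 3-CNF formula on $v$ variables, without repeated or tautological clauses, and let $\pi_1,\dots,\pi_v$ be the first $v$ primes. Forbid the residues $2,\dots,\pi_i-1$ modulo $\pi_i$, so that $s\bmod\pi_i$ encodes the $i$th truth value. For each clause, forbid its falsifying residue modulo the product of its primes.

By the Chinese remainder theorem, this system has a solution exactly when the formula is satisfiable. In that case it has one in $[0,Q)$, where $Q=\prod\pi_i=2^{O(v\log v)}$. The number $M$ of pairs is polynomial in $v$.

For (a), apply Theorem 2.4 with $L=\lceil K(M^3+\log_2Q)\rceil$, $a=(M+1)(8L+18)$ and $\lambda=\lambda_0$, where $K=K(\mu,\delta)$ is large. Then $n=O(M^2L^2)$, so $5\cdot2^{-L/10}\le2^{-n^{1/3}}$ and $Ca^{-1/2}\le\delta/2$. Satisfiable formulas give (Y) and unsatisfiable ones give (N). From any $\alpha$ with $F(\alpha)<\mu-\delta$, testing the integers adjacent to $s(\alpha)$ recovers a satisfying assignment.

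For (b), choose $\beta$ with $2/(2+\vartheta)<\beta<1$. Take $L=\Theta(v\log v)$ with $Q\le2^{L/4}$, and $a=2^{\lceil v^\beta\rceil}$. For large $v$, Theorem 2.4 applies, $4\cdot2^{-L/10}\le1/n$, and $L^2=o((\log n)^{2+\vartheta})$. The stated bit depth and value of $\lambda$ are therefore admissible. An algorithm polynomial in $n$ would decide 3-SAT in time $2^{O(v^\beta)}$. $\square$

The construction also describes the landscape that a gradient method may face, with no complexity assumption.

**Corollary 6.1.** *For fixed rational $\mu\in(0,1/2]$ there are arbitrarily large instances, with $\lambda=2^{-O(n)}$, on which $F$ alternates $2^{\Omega(\sqrt n)}$ times between values below $2^{-\Omega(\sqrt n)}$ and values above $\mu-o(1)$.*

*Proof.* Use the single pair $(0,2)$ with $a=2(8L+18)$ and $\lambda=\lambda_0$, so that $n=\Theta(L^2)$. Let $s$ run through the integers in $[0,2^{L/4}]$. $\square$

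**Remark 6.2** (No convex penalty). Theorem 2.4 is uniform in $\lambda\in(0,\lambda_0]$. Letting $\lambda\to0$ shows that Theorem 2.1(a) also holds for $\lambda=0$, with $\hat u$ the minimiser of least norm.

**Remark 6.3** (Smoothed TV). Theorem 2.1(a) persists if $|g|$ is replaced by $\sqrt{|g|^2+\gamma^2}$ with $\gamma=\lambda2^{-L}n^{-5}$. For $\alpha\le n^3$, strong convexity gives $\|\hat u_\gamma-\hat u\|^2\le2\alpha n\gamma/\lambda\le2^{-L}$. For $\alpha>n^3$, comparison with the zero image gives $R(\hat u_\gamma)\le n^{-2}$, so $\hat u_\gamma$ is almost constant. It is nonnegative, and its observed values sum to at most $\sum y=O(a)$. Hence it is $O(1/a)$ everywhere, and its error is at least $\mu-O(1/a)$.

## 7 Conclusion

### 7.1 Conclusion

For two-dimensional isotropic TV with exact subsampled data, we have identified the best error that a polynomial time method can guarantee when an almost perfect parameter exists. If at most a fraction $\mu\le1/2$ of the pixels is missing and $\lambda$ is part of the input, that error is $\mu$, unless P = NP. It follows that no choice of gradient accuracies can give an efficient method a better worst-case guarantee.

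The factor $1/\lambda$, which enters the gradient error bound of Pawley (2021) through the inverse Hessian, also controls global tractability. The problem can be approximated efficiently when $\lambda\ge n^{-O(1)}$. Under the exponential time hypothesis, it cannot when $\lambda=2^{-(\log n)^{2+\vartheta}}$.

### 7.2 Future work

The range of $\lambda$ between these two regimes remains open, as does the case $\mu>1/2$. The proof relies on the non-monotone response of an isotropic cell, so it says nothing about anisotropic TV or one-dimensional signals. The hard images are also finely tuned, and we make no claim about natural images or realistic noise. Conditions on the sampling pattern that exclude almost balanced missing regions would be a natural starting point for positive results.
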